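# Correctness of the Differential-form Pullback Language via the Identity 1-Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Mak and Ong showed that the reductions of their higher-order language for reverse-mode automatic differentiation preserve denotations in differential λ-categories satisfying the Hahn–Banach Separation Theorem. We give a short proof that does not use separation. It applies to any differential λ-category with the dual objects and real constants needed to interpret the language, with the linearity of dual maps understood semantically. The idea is to read the fresh 1-form in the premise of a rule as the vector-valued identity 1-form. The premise then states a derivative outright, and the rules reduce to elementary laws of differentiation.

## 1 Introduction

*Reverse-mode automatic differentiation* (AD) carries a covector backwards through a program, from the output to the inputs. In geometric terms it pulls back a differential 1-form. Mak and Ong [10] made this pullback a first-class operator of a higher-order language. Their main theorem, *Correctness of Reductions*, says that each reduction step preserves the denotation of a term.

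The difficult rules are those with a premise. To differentiate a subterm $L$, such a rule reduces the pullback of a fresh 1-form along $L$ and extracts a term $T$ from the result. The induction hypothesis says only that $T$ and the derivative of $L$ agree under every real-valued linear functional. Mak and Ong conclude that they are equal by assuming Hahn–Banach separation, which they regard as crucial to their proof.

*Can the derivative be read off without testing it against functionals?* It can, because reduction never inspects the fresh 1-form. We may therefore let that form take vector values, and choose it to be the identity.

**Contributions.** We prove Correctness of Reductions (Theorem 4.5), at all types and for open terms, by one induction.

- Separation is not used, and neither are points of the category. Beyond the axioms of a differential λ-category we assume only the dual objects and real constants that the interpretation in [10] presupposes (Section 4.2).
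- The separate denotational calculations for the pullback rules become a single equation, which is checked against the rules of differentiation by inspection.

Correctness of reverse-mode AD at higher types follows (Corollary 4.6). A few definitions in [10] need a precise reading. In particular, the linearity condition on dual maps must be relaxed for reducts to have denotations at all. Remark 3.1 and Section 4.2 state these conventions.

The theorem is proved in full in Section 4.4. Its four routine lemmas are proved from the axioms in Appendix A. No result of [10] is used.

## 2 Reverse-mode AD and the Identity 1-Form

Let $A$, $A'$ and $B$ be Euclidean spaces. A *$B$-valued 1-form* $\omega$ on $A'$ assigns a linear map $A'\to B$ smoothly to each point of $A'$. Its pullback along a smooth $g:A\to A'$, with Jacobian $\mathcal J(g)$, is

$$\Omega(g)(\omega)=\lambda y.\lambda v.\ \omega\,(g\,y)\,\big(\mathcal J(g)(y)\,v\big).$$

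Reverse-mode AD takes $B=\mathbb R$, and obtains one row of the Jacobian for each coordinate form. If we take instead $B=A'$ and the *identity 1-form* $\theta=\lambda x.\lambda v.v$, then $\Omega(g)(\theta)=\mathcal J(g)$.

**Example 2.1.** Let $g\langle a,b\rangle=\langle ab,\ a+b\rangle$. At $\langle 2,3\rangle$ the two coordinate forms pull back to $v\mapsto 3v_1+2v_2$ and $v\mapsto v_1+v_2$. The identity form pulls back to the whole derivative, $v\mapsto\langle 3v_1+2v_2,\ v_1+v_2\rangle$.

Recovering a derivative from its rows takes a separation property. Recovering it from the pullback of $\theta$ takes only β-conversion.

## 3 The Differential-form Pullback Language

We recall the language of [10] and keep its numbering of the rules. The proof does not depend on the order of evaluation, so $E,L,M,N,P,S,T,U,V,W$ all range over arbitrary terms. This only enlarges the reduction relation.

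### 3.1 Syntax

Types are $\sigma,\tau::=\mathsf R\mid\sigma\times\tau\mid\sigma\Rightarrow\tau\mid\sigma^*$, and $\Omega\sigma$ abbreviates $\sigma\Rightarrow\sigma^*$. Terms are those of the simply-typed λ-calculus with pairs, with $0$ and $M+N$ at each type, and with the constructs below. Here $r$ ranges over real vectors and $f:\mathbb R^n\to\mathbb R^m$ over the primitive smooth functions.

| Construct | Type | Provided that |
|---|---|---|
| $r$ and $r^*$ | $\mathsf R^n$ and $(\mathsf R^n)^*$ | $r\in\mathbb R^n$ |
| $f(M)$ | $\mathsf R^m$ | $M:\mathsf R^n$ |
| Jacobian $\mathcal Jf\cdot M$ | $\mathsf R^n\Rightarrow\mathsf R^m$ | $M:\mathsf R^n$ |
| dual map $(\lambda x.M)^*\cdot N$ | $\sigma^*$ | $x:\sigma\vdash M:\tau$, $N:\tau^*$, and $M$ is linear in $x$ |
| pullback $\Omega(\lambda y.M)\cdot W$ | $\Omega\sigma$ | $y:\sigma\vdash M:\tau$ and $W:\Omega\tau$ |

A term comes with its typing derivation, and bound variables are kept distinct from free ones. We write $\mathsf{let}\ x=N\ \mathsf{in}\ M$ for $(\lambda x.M)N$. We write $M_i$ for a possibly iterated projection of $M$, or for the corresponding component if $M$ is a tuple.

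In [10], "linear in $x$" means $x\in\mathrm{lin}(M)$, where

$$\begin{aligned}
&\mathrm{lin}(x)=\{x\},\qquad \mathrm{lin}(\lambda x.M)=\mathrm{lin}(M)\setminus\{x\},\qquad \mathrm{lin}(MN)=\mathrm{lin}(M)\setminus \mathrm{FV}(N),\\
&\mathrm{lin}(\pi_iM)=\mathrm{lin}(\mathcal Jf\cdot M)=\mathrm{lin}(M),\qquad \mathrm{lin}\langle M,N\rangle=\mathrm{lin}(M)\cap\mathrm{lin}(N),\\
&\mathrm{lin}((\lambda x.M)^*\cdot N)=(\mathrm{lin}(\lambda x.M)\setminus\mathrm{FV}(N))\cup(\mathrm{lin}(N)\setminus\mathrm{FV}(M)),
\end{aligned}$$

and $\mathrm{lin}$ is otherwise empty. Section 4.2 relaxes this condition.

The *sum laws* make $+$ a commutative monoid with unit $0$. They also let sums distribute over the *linear positions*

$$\lambda x.[\,],\qquad [\,]N,\qquad \pi_i[\,],\qquad \mathcal Jf\cdot[\,],\qquad (\lambda x.[\,])^*\cdot N,\qquad (\lambda x.M)^*\cdot[\,],$$

and over both components of a pair at once. These laws may be used in either direction, between well-typed terms. A linear position filled with $0$ may be simplified to $0$.

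### 3.2 Administrative Reduction

Each A-rule names the arguments of one term constructor $c$, using fresh variables:

$$c(L_1,\dots,L_k)\ \to_A\ \mathsf{let}\ x_1=L_1;\dots;\ x_k=L_k;\ x=c(x_1,\dots,x_k)\ \mathsf{in}\ x .$$

Here $k\ge0$, and a body under a binder counts as part of $c$. The relation $\to_A$ is the closure of these rules under all contexts.

### 3.3 Pullback Reduction

Two rules split a let series, and a third unfolds a nested pullback.

- **(7)** $\Omega(\lambda y.\mathsf{let}\ x=E\ \mathsf{in}\ x)\cdot W\to\Omega(\lambda y.E)\cdot W$.
- **(8)** $\Omega(\lambda y.\mathsf{let}\ x=E\ \mathsf{in}\ L)\cdot W\to\Omega(\lambda y.\langle y,E\rangle)\cdot\big(\Omega(\lambda p.L[\pi_1p/y,\pi_2p/x])\cdot W\big)$.
- **(17)** $(\Omega(\lambda y.E)\cdot W)V\to(\Omega(\lambda y.\lambda a.N)\cdot W)V$, if $E$ is a pullback, $a$ is fresh and $E\,a\to^*N$.

The other premises all have one form. Write $(\lambda y.L,V)\Downarrow\lambda v.T$ if, for a fresh variable $\omega$ and some $U$,

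$$(\Omega(\lambda y.L)\cdot\omega)\,V\ \to^*\ (\lambda v.T)^*\cdot(\omega\,U),$$

or if the left-hand term reduces to $0$ and $T$ is $0$. The remaining pullback rules are the instances of

$$(\Omega(\lambda y.E)\cdot W)\,V\ \to\ (\lambda v.S)^*\cdot\big(W\,(E[V/y])\big)\tag{$\star$}$$

listed in Figure 1. In rule 9 the reduct is simplified to $0$.

| Rule | $E$ | $S$ | Condition |
|---|---|---|---|
| 9 | $z$ | $0$ | |
| 10a, b | $z+y_j$; $\ y_i+y_j$ | $v_j$; $\ v_i+v_j$ | |
| 11, 12 | $y$; $\ y_i$ | $v$; $\ v_i$ | |
| 13a–c | $\langle y_i,z\rangle$; $\langle z,y_j\rangle$; $\langle y_i,y_j\rangle$ | $\langle v_i,0\rangle$; $\langle 0,v_j\rangle$; $\langle v_i,v_j\rangle$ | |
| 14 | $\mathcal Jf\cdot y_i$ | $\mathcal Jf\cdot v_i$ | |
| 15 | $f(y_i)$ | $(\mathcal Jf\cdot v_i)V_i$ | |
| 16a | $(\lambda x.L)^*\cdot y_i$ | $(\lambda x.L)^*\cdot v_i$ | $y\notin\mathrm{FV}(L)$ |
| 16b | $(\lambda x.L)^*\cdot z$ | $(\lambda x.T)^*\cdot z$ | † |
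| 16c | $(\lambda x.L)^*\cdot y_i$ | $(\lambda x.L[V/y])^*\cdot v_i+(\lambda x.T)^*\cdot V_i$ | † |
| 18 | $\lambda x.L$ | $\lambda x.T$ | † |
| 19a | $y_i\,z$ | $v_i\,z$ | |
| 19b, c | $y_i\,y_j$ | $v_iV_j+T[v_j/u]$ | $V_i$ is $\lambda x.L$, and $(\lambda x.L,V_j)\Downarrow\lambda u.T$ |
| 20a | $\langle y,L\rangle$ | $\langle v,T\rangle$ | † |
| 20b | $\langle y,z\rangle$ | $\langle v,0\rangle$ | |

*Figure 1. Instances of $(\star)$. The term $z$ does not contain $y$, and † is the premise $(\lambda y.L,V)\Downarrow\lambda v.T$.*

### 3.4 Combining the Reductions

Six evaluation rules complete the system.

- **(1)** $(\lambda x.M)V\to M[V/x]$.
- **(2)** $\pi_i\langle V_1,V_2\rangle\to V_i$.
- **(3)** The term $f(r)$ reduces to the value of $f$ at $r$.
- **(4)** $(\mathcal Jf\cdot r)\,r'\to\mathcal J(f)(r')\,r$.
- **(5)** $(\lambda v.(\mathcal Jf\cdot v)\,r)^*\cdot r'^{\,*}\to(\mathcal J(f)(r)^\top r')^*$.
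- **(6)** $(\lambda y.M)^*\cdot((\lambda x.L)^*\cdot N)\to(\lambda y.L[M/x])^*\cdot N$.

A step of $\to$ is a use of one of the rules 1–20 or of a sum law in any context, or an A-step inside the body of a pullback.

**Remark 3.1.** We take the 1-form variable in a premise $\Downarrow$ to be fresh, as the proof in [10] does when it lets that variable denote an arbitrary form. Also, one evaluation context in [10] is printed as $\mathbb V+C_A$. We read it as the call-by-value context $\mathbb V+C$ described in the accompanying text.

## 4 Model

### 4.1 Differential Lambda-Category

A *differential λ-category* [2, 4] is a Cartesian closed category whose homsets are commutative monoids. Precomposition and currying preserve $+$ and $0$. Projections, and pairings of additive maps, are additive, meaning that postcomposition with them preserves $+$ and $0$. Each $g:A\to B$ has a derivative $D[g]:A\times A\to B$, subject to these axioms.

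- **CD1.** $D[g+h]=D[g]+D[h]$ and $D[0]=0$.
- **CD2.** $D[g]\circ\langle h,k\rangle$ preserves $+$ and $0$ in $h$.
- **CD3.** $D[\mathrm{Id}]=\pi_1$ and $D[\pi_i]=\pi_i\circ\pi_1$.
- **CD4.** $D[\langle g,h\rangle]=\langle D[g],D[h]\rangle$.
- **CD5.** $D[g\circ h]=D[g]\circ\langle D[h],h\circ\pi_2\rangle$.
- **CD6.** $D[D[g]]\circ\langle\langle a,0\rangle,\langle b,k\rangle\rangle=D[g]\circ\langle a,k\rangle$.
- **CD7.** $D[D[g]]\circ\langle\langle 0,a\rangle,\langle b,k\rangle\rangle$ is symmetric in $a$ and $b$.
- **D-curry.** $D[\lambda(g)]=\lambda(D[g]\circ\langle\pi_1\times0,\pi_2\times\mathrm{Id}\rangle)$.

A morphism $g$ is *linear* if $D[g]=g\circ\pi_1$.

We calculate in the internal λ-calculus of the category. An *expression* with variables $\gamma=\langle x_1,\dots,x_n\rangle$ is a morphism out of the corresponding product. Substitution is composition, and β and η hold. For a variable $y$ of $\gamma$ and a fresh $v$, the *partial derivative* is

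$$\partial_y^vM:=D[M]\circ\langle\iota_yv,\gamma\rangle,$$

where $\iota_yv$ has $v$ in the position of $y$ and $0$ elsewhere. Put $\partial_y^UM:=(\partial_y^vM)[U/v]$. We call $M$ *linear in $y$* if $\partial_y^vM=M[v/y]$. From now on **$\delta$ abbreviates $\partial_y^v$**.

**Lemma 4.1 (Calculus).** *Let $x\ne y$, let $u$ be fresh, and let $N$ not contain $x$.*

1. *$\delta y=v$, and $\delta M=0$ if $M$ does not contain $y$. Moreover $\delta$ commutes with sums, pairs, projections and $\lambda x$.*
2. *$\delta M$ is additive and linear in $v$. Hence an expression linear in a variable is additive in it.*
3. *$\delta(M[N/x])=(\delta M+\partial_x^{\delta N}M)[N/x]$. So if $N$ does not contain $y$, then $[N/x]$ commutes with $\delta$ and preserves linearity in $y$.*
4. *If $M$ is linear in $x$ and does not contain $y$, then $\delta(M[N/x])=M[\delta N/x]$. So $M[N/x]$ is linear in $y$ if $N$ is.*
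5. *If $M$ is linear in $x$, so is $\delta M$.*

### 4.2 Interpretation

Let $B$ be any object. An expression $N:A\Rightarrow B$ is a *$B$-valued covector* if $Nu$ is linear in a fresh $u$. An expression $W:A\Rightarrow A\Rightarrow B$ is a *$B$-valued 1-form* if $Wa$ is a covector for a fresh $a$. For such $N$ and $W$, define

$$\begin{aligned}(\lambda x.M)^*\cdot N&:=\lambda x.\,N\,M\qquad(M\text{ linear in }x),\\ \Omega(\lambda y.M)\cdot W&:=\lambda y.\lambda v.\,W\,M\,(\delta M).\end{aligned}\tag{I}$$

By Lemma 4.1(2–4), these are again a $B$-valued covector and a $B$-valued 1-form.

A *model* is a differential λ-category with an object $R$ and the following data.

- **Duals.** For each object $A$ interpreting a type, there is an object $A^*$ with a linear monomorphism $A^*\to(A\Rightarrow R)$ through which exactly the $R$-valued covectors factor.
- **Constants.** Real vectors, real matrices and the primitives $f$ name morphisms between powers of $R$, the matrices naming linear ones. They evaluate and multiply as usual, and $D[f]\circ\langle v,r\rangle=\mathcal J(f)(r)\,v$.

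These make explicit what [10] presupposes when it interprets $\sigma^*$ as the object of linear functionals and computes with real Jacobians. The monomorphism commutes with sums and derivatives by Lemma 4.1(2, 4), so we omit it from the notation.

Interpret $\mathsf R$ by $R$ and $\sigma^*$ by $[\![\sigma]\!]^*$. Products, functions and sums have their standard meaning, and $r$ and $f$ denote the morphisms they name. Let $r^*$ denote $\lambda v.r^\top v$, and let $\mathcal Jf\cdot M$ denote $\lambda x.\partial_x^M f(x)$. Dual maps and pullbacks are given by (I) with $B=R$. This is the interpretation of [10], written without points. An equation between terms will mean equality of their denotations.

The syntactic condition $x\in\mathrm{lin}(M)$ is not stable under reduction. For instance, an A-step turns the body $x$ into $(\lambda x_1.x_1)x$, whose $\mathrm{lin}$ is empty. We therefore take the side condition on a dual map to be that *the denotation of its body is linear in $x$*, and define typing and denotation together. The next lemma shows that no term of [10] is lost.

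**Lemma 4.2 (Linearity).** *If $M$ is well-typed and $y\in\mathrm{lin}(M)$, then $M$ is linear in $y$. Hence every term typed with the syntactic condition is well-typed.*

**Lemma 4.3 (Substitution).** *If $\Gamma,x:\sigma\vdash M:\tau$ and $\Gamma\vdash N:\sigma$, then $\Gamma\vdash M[N/x]:\tau$ and $[\![M[N/x]]\!]=[\![M]\!]\circ\langle\mathrm{Id},[\![N]\!]\rangle$.*

**Lemma 4.4 (Differentiation).** *The following hold, with $x$ fresh in (a).*

- (a) $\delta(MN)=(\delta M)N+\big(\partial_x^{\delta N}(Mx)\big)[N/x]$.
- (b) $\delta(f(N))=(\mathcal Jf\cdot\delta N)N$ and $\delta(\mathcal Jf\cdot N)=\mathcal Jf\cdot\delta N$.
- (c) $\delta((\lambda x.M)^*\cdot N)=(\lambda x.M)^*\cdot\delta N+(\lambda x.\delta M)^*\cdot N$.

### 4.3 Stacks

Let $\omega:\Omega\tau$ be a variable outside $\Gamma$. A *stack* over $\Gamma$ is a well-typed term $F$ of some type $\Omega\sigma$, or $K$ of some type $\sigma^*$, generated by

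$$F::=\omega\mid\Omega(\lambda y.M)\cdot F\mid F+F\mid0,\qquad\quad K::=F\,M\mid(\lambda x.M)^*\cdot K\mid K+K\mid0 .$$

The *side terms* $M$ are typed in $\Gamma$, extended by the displayed bound variable. In particular they do not contain $\omega$.

Since (I) makes sense for every $B$, a stack has a second denotation $[\![-]\!]_\theta$, with $B=[\![\tau]\!]$. Side terms keep their denotations, the constructors are interpreted by the same clauses as before, and

$$[\![\omega]\!]_\theta:=\theta=\lambda x.\lambda v.v .$$

Thus $[\![F]\!]_\theta$ is a $[\![\tau]\!]$-valued 1-form and $[\![K]\!]_\theta$ is a $[\![\tau]\!]$-valued covector.

### 4.4 Correctness

By Lemma 4.2, part 1 below contains the theorem of Mak and Ong. Part 2 strengthens the induction hypothesis.

**Theorem 4.5 (Correctness of Reductions).** *In any model, with typing as in Section 4.2:*

1. *If $\Gamma\vdash P:\sigma$, and $P\to_AP'$ or $P\to P'$, then $\Gamma\vdash P':\sigma$ and $[\![P]\!]=[\![P']\!]$.*
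2. *If $P$ is a stack over $\Gamma$ and $P\to P'$, then $P'$ is a stack over $\Gamma$ of the same type and $[\![P]\!]_\theta=[\![P']\!]_\theta$.*

*Proof.* We prove both parts together, for all $\Gamma$ and $\omega$, by induction on the derivation of the step.

**Contexts.** Both denotations are compositional, and typing depends on a subterm only through its type and denotation. A step within a stack takes place either at a substack, where part 2 applies, or in a side term, where part 1 applies. Its A-steps are of the second kind. So it suffices to treat steps at the root.

The A-rules and rules 1 and 2 are β-conversions for functions and pairs, by Lemma 4.3. Rules 3–5 hold by the assumption on constants, rule 5 being the identity $r'^\top(Jv)=(J^\top r')^\top v$. No stack is a redex of rules 1–5.

Every other rule, applied to a stack, rebuilds a stack around the same substacks. We treat these rules for both parts at once, by letting $W$ be a 1-form and $N$ a covector with values in an arbitrary $B$. The rules visibly respect simple types, so for typing we check only that new bodies of dual maps are linear.

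**Premises.** Suppose the step has a premise $(\lambda y.L,V)\Downarrow\lambda v.T$. Its first term $(\Omega(\lambda y.L)\cdot\omega)V$ is a stack, because $\omega$ is fresh. By part 2 of the induction hypothesis, its last term is a stack with the same $\theta$-denotation. By (I), the first term has $\theta$-denotation $\lambda v.(\delta L)[V/y]$, and the last has $\lambda v.T$. Hence $T$ is well-typed, does not contain $\omega$, and

$$T=(\delta L)[V/y].\tag{P}$$

**The rules $(\star)$.** By (I), the redex and the reduct denote

$$\lambda v.\,W\,(E[V/y])\,\big((\delta E)[V/y]\big)\qquad\text{and}\qquad\lambda v.\,W\,(E[V/y])\,S .$$

So it is enough to show that $S$ is well-typed and

$$S=(\delta E)[V/y].$$

This equation also makes $S$ linear in $v$, by Lemma 4.1(2, 3). The typing of $S$ follows from Lemma 4.3, except that rules 16b and 16c need $T$ to be linear in $x$. That follows from (P) and Lemma 4.1(3, 5). We now read the equation off Figure 1, using (P) for $T$.

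- Rules 9–13, 18 and 20 are Lemma 4.1(1). In rule 9 the reduct is $0$ because covectors preserve $0$.
- Rules 14 and 15 are Lemma 4.4(b).
- Rule 16 is Lemma 4.4(c). One summand vanishes in 16a, where $\delta L=0$, and in 16b, where $\delta z=0$.
- Rule 19 is Lemma 4.4(a). In 19a the second summand vanishes, since $\delta z=0$. In 19b and 19c we have $V_i\,x=L$. Substituting $V$ for $y$ therefore turns the second summand into $(\partial_x^{v_j}L)[V_j/x]$, which is $T[v_j/u]$ by (P).

**Rule 6.** Both sides denote $\lambda y.N\,(L[M/x])$. The new body is linear by Lemma 4.1(4).

**Rules 7 and 17.** Each replaces the body of a pullback by an equal one. For rule 7 this is β. For rule 17, part 1 of the induction hypothesis gives $Ea=N$, so $E=\lambda a.N$ by η.

**Rule 8.** Put $G=\langle y,E\rangle$ and $L'=L[\pi_1p/y,\pi_2p/x]$. The body of the redex equals $L'[G/p]$. Since $L'$ does not contain $y$, Lemma 4.1(3) gives

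$$\lambda y.\lambda v.\,W\,(L'[G/p])\,\big(\delta(L'[G/p])\big)=\lambda y.\lambda v.\,\big(W\,L'\,(\partial_p^{\delta G}L')\big)[G/p].$$

By (I), the left side is the redex and the right side is the reduct.

**Sum laws.** Abstraction, projection and pairing are additive by the axioms. Application is additive in the function, because $M+M'=\lambda x.(Mx+M'x)$. The Jacobian is additive by Lemma 4.1(2). Finally, $\lambda x.NM$ is additive in $N$ by the above, and in $M$ because $N$ is a covector. ∎

### 4.5 Reverse-mode AD

**Corollary 4.6.** *In any model, let $\Gamma,y:\sigma\vdash M:\tau$ and $\Gamma\vdash N:\sigma$.*

1. *Let $\sigma=\mathsf R^n$ and $\tau=\mathsf R^m$, and let $e_p$ be the $p$-th basis vector. If $(\Omega(\lambda y.M)\cdot\lambda x.e_p^*)N\to^*V$, then $V=\lambda v.\,e_p^\top(\delta M)[N/y]$. This is the $p$-th row of the Jacobian of $M$ at $N$.*
2. *At any types, if $\omega$ is fresh and $(\Omega(\lambda y.M)\cdot\omega)N\to^*(\lambda v.S)^*\cdot(\omega U)$, then $S=(\delta M)[N/y]$. So for each linear $l:[\![\tau]\!]\to R$, the derivative of $l(M)$ at $N$ along $v$ is $l(S)$.*

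*Proof.* The first claim follows from Theorem 4.5(1) and (I). The second follows from Theorem 4.5(2) exactly as (P) did, together with Lemma 4.1(4). ∎

## 5 Related Work

### 5.1 The Pullback Language and Differential Lambda-Calculus

The language, its interpretation and the correctness statement are due to Mak and Ong [10]. Theirs is the only earlier proof of this theorem that we know. It expands the denotations for each family of rules in turn, and invokes separation for rules 16–19. Here one equation replaces those expansions, stacks replace separation, and rule 17 needs only η.

Calculating with partial derivatives of open terms goes back to the term logic of Blute, Cockett and Seely [2], and Lemma 4.1 is standard. The laws for abstraction and application are those of Ehrhard and Regnier's differential substitution [6]. They were validated categorically in [4, 11], where Lemma 4.4(a) corresponds to the rule (D-eval). Mak and Ong themselves point out that $S$ in $(\star)$ can be understood as a differential substitution.

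### 5.2 Differentiable Programming Languages

The form $\theta$ is the Maurer–Cartan form of a vector space, and evaluating at an identity is the argument of the Yoneda lemma. The closest use in AD that we know is Elliott's [7, §12]. He represents a linear map by its action on continuations with an arbitrary result type, and starts from the identity continuation. Smeding and Vákár [12] also use this Yoneda view. Frostig et al. [8] factor reverse mode into differentiation followed by transposition, which is how we treat $(\star)$. What we add is that the identity continuation settles the premises of Mak and Ong's rules, although their language has only real-valued forms.

Other correctness proofs concern different languages. Those of Brunel, Mazza and Pagani [3], Huot, Staton and Vákár [9], and Vákár and Smeding [13] treat AD as a transformation of higher-order programs. Abadi and Plotkin [1] and Cruttwell, Gallagher and Pronk [5] treat a reverse derivative operator in a first-order language.

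## 6 Conclusion and Future Directions

The reductions of the pullback language preserve denotations in every differential λ-category with duals and real constants, whether or not its functionals separate points. The proof rests on the fact that a premise only builds a stack on its fresh 1-form, which may therefore be read as the identity.

The linearity condition that we prove invariant is semantic. It would be useful to find a decidable syntactic condition that contains $\mathrm{lin}$ and is also invariant under reduction.

## Appendix A. Proofs

The proofs appear in order of dependence.

**Proof of Lemma 4.1.** For a morphism $g$ and an expression $h$, CD5 gives

$$\delta(g\circ h)=D[g]\circ\langle\delta h,h\rangle,\tag{C}$$

and likewise for any other partial derivative.

1. By CD1, CD3, CD4 and (C), $\delta$ commutes with sums, pairs and projections, and $\delta\gamma=\iota_yv$. So $\delta$ sends $y$ to $v$ and every other variable to $0$. Now take for $h$ in (C) a tuple of variables. This shows that unused variables do not affect $\delta M$ and, by CD2, that $\delta M=0$ when $y$ is unused. By D-curry, $\delta(\lambda x.M)=\lambda x.D[M]\circ\langle\langle\iota_yv,0\rangle,\langle\gamma,x\rangle\rangle=\lambda x.\delta M$.

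2. Additivity is CD2. By (C) and CD6, $\partial_v^u\delta M=D[D[M]]\circ\langle\langle\iota_yu,0\rangle,\langle\iota_yv,\gamma\rangle\rangle=(\delta M)[u/v]$.

3. Apply (C) with $g=M$ and $h=\langle\gamma,N\rangle$. Then $\delta h=\langle\iota_yv,0\rangle+\langle0,\delta N\rangle$, and CD2 gives the two summands. The second vanishes if $\delta N=0$.

4. In part 3 we now have $\delta M=0$ and $\partial_x^{\delta N}M=M[\delta N/x]$.

5. By (C), $\partial_x^u\delta M=D[D[M]]\circ\langle\langle0,\iota_xu\rangle,\langle\iota_yv,\gamma\rangle\rangle$, which equals $\delta\,\partial_x^uM$ by CD7. If $M$ is linear in $x$, this is $\delta(M[u/x])=(\delta M)[u/x]$. ∎

**Proof of Lemma 4.4.** (a) By η and Lemma 4.1(1), $\delta M=\lambda x.\delta(Mx)$, so $\delta(Mx)=(\delta M)x$. Now apply Lemma 4.1(3) to $MN=(Mx)[N/x]$.

(b) The first equation is (C). The expression $\mathcal Jf\cdot u$ is linear in $u$ by Lemma 4.1(1, 2), so the second is Lemma 4.1(4).

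(c) Since $N$ is a covector, (a) gives $\delta(NM)=(\delta N)M+N(\delta M)$. Abstract over $x$. The last summand is a dual map because $\delta M$ is linear in $x$, by Lemma 4.1(5). ∎

**Proof of Lemma 4.2.** We show $\delta M=M[v/y]$ by induction on $M$. Variables, abstractions, projections and pairs are covered by Lemma 4.1(1), and Jacobians by Lemma 4.4(b). In an application or a dual map, $y$ is absent from one of the two subterms. The corresponding summand of Lemma 4.4(a) or (c) vanishes, and the induction hypothesis applies to the other. The second claim follows by induction on the typing derivation. ∎

**Proof of Lemma 4.3.** We use induction on $M$. Each clause of the interpretation is built from fixed morphisms, sums, the Cartesian closed operations, factorisation through a monomorphism, and differentiation in a bound variable. All of these commute with $[N/x]$, the last by Lemma 4.1(3). By the same part, the bodies of dual maps remain linear. ∎
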